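# Exact and approximate controllability of non-smooth hyperbolic Maxwell equations in type-II superconductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which states can be reached in the hyperbolic Maxwell system with Bean's critical-state law, for constant permittivity and permeability and divergence-free applied currents. The main result is a global exact controllability theorem for superconductors with smooth boundary. Any two stationary critical states that are compatible with Faraday's law, and whose current densities are of class $H^5$ in the superconductor, can be connected exactly by a square-integrable current flowing outside the superconductor. The required time is at most an absolute constant times the time light needs to cross the superconductor. Without the smoothness assumptions, we prove approximate controllability between compatible critical states from an arbitrarily small open set, in any time above twice the maximal travel time from that set. Above four times this travel time, we enclose the closure of the reachable set of every finite-energy state between two explicit convex sets.

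**Key words.** Bean's model, Maxwell's equations, hyperbolic variational inequality, exact controllability, return method

## 1. Introduction

A type-II superconductor remembers the fields that have been applied to it. Magnetic flux enters in the form of vortices, defects pin the vortices, and a persistent current remains after the source is switched off. This memory is useful in trapped-field magnets and unwanted in many other devices. In both cases one would like to know which current patterns can be written into the material, or erased from it, by external sources.

Bean [3] described the memory effect by three rules:

- (A1) the modulus of the current density is at most a critical value;
- (A2) wherever this bound is not attained, there is no electric field;
- (A3) a nonzero electric field has the direction of the current density.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let the domain $D$, with $\overline D\subset\Omega$, represent the superconductor. The function $j_c$ equals a positive constant in $D$ and vanishes elsewhere. For an applied current $u$, the electric field $E$, the magnetic field $H$, and the current density $J$ satisfy

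$$
\begin{cases}
\epsilon E_t-\operatorname{curl}H+J=u,\qquad \mu H_t+\operatorname{curl}E=0&\text{in }\Omega\times(0,T),\\
E\times n=0&\text{on }\partial\Omega\times(0,T),\\
(E,H)(0)=(E_0,H_0)&\text{in }\Omega,
\end{cases}\tag{1.1a}
$$

$$
J\cdot E=j_c|E|,\qquad |J|\le j_c\qquad\text{a.e. in }\Omega\times(0,T).\tag{1.1b}
$$

The eddy current version of (1.1) was analyzed by Prigozhin [18], and the well-posedness of the full system is due to Jochmann [11]. Yousept [21] posed the problem of steering its solutions toward desired fields by divergence-free currents. He treated it as an optimal control problem and obtained optimal controls and necessary optimality conditions. Such results do not tell us whether a desired state can be attained.

### 1.1. Nonsmooth controllability problem

A *critical state* is a pair $(0,H)$ with $|\operatorname{curl}H|\le j_c$. It is a stationary solution of (1.1) with $u=0$. By Faraday's law, a trajectory can connect two critical states only if the difference of their magnetic fields is the curl of a field with vanishing tangential trace. We then call the states *compatible*. We assume that $\epsilon$ and $\mu$ are constant and prove the following results.

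**Exact controllability (Theorem 4.3).** Let $\partial D$ be smooth. Any two compatible critical states with current densities in $H^5(D)$ are connected exactly by a divergence-free $L^2$ current that vanishes in $D$. Every time $T\ge C_0\sqrt{\epsilon\mu}\operatorname{diam}D$ suffices, where $C_0$ is an absolute constant. The states need not be close to each other, and their currents may be saturated.

**Approximate controllability (Theorem 5.5).** Let the control be smooth and supported in an arbitrary nonempty open set $\omega$, and let $T_\omega$ be the maximal travel time from $\omega$ to a point of $\Omega$. All compatible critical states are connected approximately if $T>2T_\omega$. If $T>4T_\omega$, we determine the closure of the reachable set of every initial state, up to a time delay $4T_\omega$. For $\omega=\Omega$, the control region of [21], there is no delay.

These are statements about the model (1.1). The controls are large, and we do not estimate their size.

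For the linear Maxwell equations, exact controllability was established in [12, 17], among other works; see [4] for approximate controllability. Results for nonlinear wave equations such as [22, 8] concern nonlinearities that are at least locally Lipschitz. The closest exact result for a hyperbolic variational inequality that we know is [2], which treats a string with a unilateral condition at one end. We are not aware of an earlier controllability result for (1.1), or of an exact controllability theorem for a multidimensional hyperbolic system with a distributed law of dry-friction type.

There are two main difficulties. First, the law (1.1b) is multivalued exactly at $E=0$, where the trajectory must start and end. Second, a divergence-free control does not act on the charge, since $\partial_t\operatorname{div}(\epsilon E)=-\operatorname{div}J$. All charge produced on the way must therefore be removed by the nonlinearity itself.

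We handle the first difficulty by switching a large electric field on and off across characteristic planes. For the second, we let this field jump across further characteristic planes. The jumps of the linearized conductivity control the charge with a loss of one derivative, and exactly this derivative is recovered when the current is integrated in time.

Linearizing around a large auxiliary trajectory is Coron's return method [6]; see [9] for its use with Maxwell fields. The use of Huygens' principle in control goes back to Russell [20], and regularity tangential to a characteristic foliation is the idea behind striated solutions [19].

## 2. Preliminaries

We use the standard spaces $H(\operatorname{curl})$ and $H_0(\operatorname{curl})$ on $\Omega$, and write $H(\operatorname{div}{=}0)$ for the divergence-free fields in $L^2(\Omega)^3$. The letter $c$ in an estimate denotes a generic constant, and $\chi_S$ is the indicator function of $S$.

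**Assumption 2.1.** The coefficients $\epsilon$ and $\mu$ are positive constants, and $\Omega$, $D$, $j_c$ are as in section 1.

After rescaling time and the fields, we may take $\epsilon=\mu=1$ and $j_c=\chi_D$. We do so everywhere except in the statements of the two theorems. On $X=L^2(\Omega)^3\times L^2(\Omega)^3$, the operator
$$\mathcal A(E,H)=(\operatorname{curl}H,-\operatorname{curl}E),\qquad D(\mathcal A)=H_0(\operatorname{curl})\times H(\operatorname{curl}),$$
is skew-adjoint and generates a unitary group $\mathbb T_t$. We denote by $\Pi$ the orthogonal projection onto $\ker\mathcal A$. A solution of (1.1) is a pair $(y,J)$, with $y=(E,H)\in C([0,T],X)$, that satisfies (1.1b) and

$$y(t)=\mathbb T_ty(0)+\int_0^t\mathbb T_{t-s}(f(s),0)\,ds\tag{2.1}$$

with $f=u-J$.

**Definition 2.2.** A critical state is a pair $(0,H)$ with $H\in H(\operatorname{curl})$ and $|\operatorname{curl}H|\le j_c$ a.e. Two critical states $(0,H_0)$ and $(0,H_1)$ are compatible if $H_1-H_0\in\operatorname{curl}H_0(\operatorname{curl})$.

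### 2.1. Well-known results

Every function of the form (2.1) with $f\in L^2$ satisfies

$$\|y(t)\|_X^2=\|y(0)\|_X^2+2\int_0^t(f,E)_{L^2}\,ds.\tag{2.2}$$

For $y_0\in X$ and $u\in L^2$, the system (1.1) has a unique solution [11]; see also [21, Lemmas 2.3 and 2.6]. Since (1.1b) is monotone, the distance between two solutions with the same control is nonincreasing.

The range of $\mathcal A$ is closed, by the compact embeddings for Maxwell's equations on Lipschitz domains [16]. Thus

$$(\ker\mathcal A)^\perp=\operatorname{curl}H(\operatorname{curl})\times\operatorname{curl}H_0(\operatorname{curl}).\tag{2.3}$$

**Lemma 2.3.** *Let $B$ be a ball and let $\partial D$ be smooth.*

*(i) There is an operator $\mathcal K$, bounded from $H^r(B)^3$ to $H^{r+1}(B)^3$ for every real $r$, with $\operatorname{curl}\mathcal Kv=v$ whenever $\operatorname{div}v=0$.*

*(ii) If $a\in H^7(D)^3$ is the curl of an $L^2$ field, then it is the curl of a field in $H^8(D)^3$.*

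*(iii) If $a\in L^2(\Omega)$ and $\Delta a=\chi_Df$ in $\Omega$ with $f\in H^5(D)$, then $a|_D\in H^7(D)$.*

*(iv) Let $O=(\mathbb R^3\setminus\overline D)\times\mathbb R$. The map $v\mapsto(\partial_n^kv)_{k<m}$ sends $H^m(O)$ onto $\prod_{k<m}H^{m-k-1/2}(\partial O)$, with kernel $H_0^m(O)$.*

Parts (i) and (ii) are proved in [7]. Part (iii) is transmission regularity [15, Chapter 4], and (iv) is the trace theorem [14, Chapter 1].

Let $\Box=\partial_t^2-\Delta$. We also use Holmgren's theorem [10, Theorem 8.6.5]: a distributional solution of $\Box b=0$ that vanishes on one side of a noncharacteristic $C^1$ hypersurface vanishes near that hypersurface.

## 3. Analysis in retarded time

In sections 3 and 4, $\partial D$ is smooth. We rescale so that $\operatorname{diam}D=1$, keeping $j_c=\chi_D$. By Jung's theorem, we may assume that $\overline D$ lies in the open unit ball $B$, which need not be contained in $\Omega$. We set

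$$\tau=t-x_3,\qquad Z=(\partial_1,\partial_2,\partial_3+\partial_t),\qquad \mathcal LA=A_{tt}+\operatorname{curl}\operatorname{curl}A.$$

In the coordinates $(x,\tau)$, the fields $Z_i$ are the spatial derivatives and $\partial_t$ is the derivative in $\tau$. Spaces such as $L^2(I;H^k)$ in this section refer to these coordinates. The operators $\nabla$, $\operatorname{div}$, and $\operatorname{curl}$ are always taken at fixed $t$. We have

$$\Box=2Z_3\partial_t-|Z|^2,\qquad |Z|^2=Z_1^2+Z_2^2+Z_3^2.\tag{3.1}$$

Let $G_+$ and $G_-$ be the retarded and advanced inverses of $\Box$ on $\mathbb R^4$. Their kernels are supported on the light cone. This gives the following form of Huygens' principle.

**(H)** If $f$ is supported in $\{x\in\overline B,\ a\le\tau\le b\}$, then $G_+f$ vanishes for $\tau<a$, and it vanishes in $B$ for $\tau>b+4$. The symmetric statement holds for $G_-f$.

Suppose that $\phi$ has finite energy, solves $\Box\phi=f$ in $\{\tau>s_0\}$, and vanishes there for $t<-1$. The energy flux through a plane $\{\tau=s\}$ is $\frac12|Z\phi|^2dx$. Hence the energy inequality gives, for every $t_1$,

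$$\|\phi\|_{H^1(\tau>s_0,\,t<t_1)}+\sup_{s>s_0}\|(\phi,Z\phi)\|_{L^2(\tau=s,\,t<t_1)}\le c\big(\|Z\phi\|_{L^2(\tau=s_0)}+\|f\|_{L^2}\big).\tag{3.2}$$

Here $c$ depends on $t_1$, and the first term on the right is absent if $s_0=-\infty$. Integrating (3.1) at fixed $(x_1,x_2,\tau)$ also gives

$$2\phi_t=\int_{-\infty}^{x_3}\big(|Z|^2\phi+f\big)\,dx_3.\tag{3.3}$$

The range of integration is finite, because $t=\tau+x_3$. The reflection $(x_3,t)\mapsto(-x_3,-t)$ yields the corresponding statements for advanced solutions.

Given a finite partition of $(0,L)$ into intervals $I_k$, let $\mathcal X$ be the Banach space with norm

$$\|v\|_{\mathcal X}=\|v\|_{L^2(0,L;H^4(D))}+\sum_k\|v\|_{H^1(I_k;H^2(D))}+\sup_{0\le\tau\le L}\Big\|\int_0^\tau v\,ds\Big\|_{H^5(D)}.$$

Its elements may jump at the partition points, and refining the partition enlarges the space. The *moment operator*

$$\mathcal Mv=\Big(\int v\,d\tau,\ \int\tau v\,d\tau\Big)$$

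is bounded from $\mathcal X^3$ to $Y:=H^5(D)^3\times H^5(D)^3$. We denote its kernel by $\mathcal X_0$. For a field given on a subinterval, the moments are taken over that subinterval.

Put $F(w)=w/|w|$. We call $w\in\mathcal X^3$ *regular* if $1/|w|\in\mathcal X$. A piecewise smooth field that is bounded away from zero is regular.

**Lemma 3.1.** *Multiplication is continuous on $\mathcal X$. The regular fields form an open subset of $\mathcal X^3$, on which $F$ is an analytic map into $\mathcal X^3$.*

*Proof.* The space $H^1(I_k;H^2(D))$ is an algebra embedded in $L^\infty$. Together with
$$\|vw\|_{H^4}\le c\big(\|v\|_\infty\|w\|_{H^4}+\|w\|_\infty\|v\|_{H^4}\big),$$
this controls the first two parts of $\|vw\|_{\mathcal X}$.

For $|\alpha|=5$, we have
$$Z^\alpha(vw)=vZ^\alpha w+wZ^\alpha v+r$$
in $L^1(0,L;H^{-1}(D))$. Each term of $r$ has one factor with at most two derivatives and one with at most four. Therefore $\|r\|_{L^2}\le c\|v\|_{H^4}\|w\|_{H^4}$, which is integrable in $\tau$. With $\widetilde w=\int_0^\tau w\,ds$ and $(a,b)\subset I_k$,
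$$\int_a^bvZ^\alpha w\,d\tau=\big[vZ^\alpha\widetilde w\big]_a^b-\int_a^bv_t\,Z^\alpha\widetilde w\,d\tau .$$
The right-hand side is bounded in $L^2(D)$ by $c\|v\|_{\mathcal X}\|w\|_{\mathcal X}$. The term $wZ^\alpha v$ is treated in the same way. This proves the first claim.

The other claims follow from the binomial series in the Banach algebra $\mathcal X$, applied to
$$|w+v|^{-1}=|w|^{-1}\big(1+|w|^{-2}(2w\cdot v+v\cdot v)\big)^{-1/2}.\qquad\square$$

The next lemma associates with every current in $\mathcal X_0$ a field of the same regularity that vanishes outside the slab $0<\tau<L$.

**Lemma 3.2.** *Let $L\ge11$. To each $j\in\mathcal X_0$ one can assign linearly $R\in H^2(\mathbb R^4)^3$ and $A\in H^1(B\times\mathbb R)^3$, both vanishing for $\tau\notin(0,L)$, such that*
$$R_{tt}=j\ \text{ for }x\in D,\ 0<\tau<L,\qquad \mathcal LA=R_{tt}\ \text{ in }B\times\mathbb R .$$
*The operator $\mathcal Gj=-A_t|_D$ is bounded from $\mathcal X_0$ to $\mathcal X^3$.*

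*Proof.* Let $\mathcal E$ be an extension operator from $D$, bounded on $H^0,\dots,H^5$, whose values are supported in $B$. For $0\le\tau\le L$, define
$$R(\tau)=\mathcal E\int_0^\tau(\tau-s)j(s)\,ds .$$
Since $\mathcal Mj=0$, both $R$ and $R_t$ vanish at $\tau=0$ and $\tau=L$. We extend $R$ by zero. Then

$$R,R_t\in L^\infty(\mathbb R;H^5),\qquad R_{tt}\in L^2(\mathbb R;H^4),\qquad R_{tt}\in H^1(I_k;H^2).\tag{3.4}$$

These norms, and all norms below, are bounded by $c\|j\|_{\mathcal X}$.

Using a smooth cutoff in $\tau$, write $R=R^++R^-$, with $R^+$ supported in $0\le\tau\le6$ and $R^-$ in $5\le\tau\le L$. Both parts satisfy (3.4). Put
$$f^\pm=R^\pm_{tt}-\nabla\operatorname{div}R^\pm,\qquad A^\pm=G_\pm f^\pm,\qquad A=A^++A^- .$$
Then $\operatorname{div}A^\pm=G_\pm\Box\operatorname{div}R^\pm=\operatorname{div}R^\pm$. Hence $\mathcal LA=\Box A+\nabla\operatorname{div}A=R_{tt}$. The support property follows from (H).

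We estimate $A^+$; the argument for $A^-$ is symmetric. Let $\mathbb P$ be the Helmholtz projection onto the divergence-free fields in $L^2(\mathbb R^3)^3$, acting at fixed $t$. It commutes with $Z$ and $\partial_t$. Since $f^+=\Box(I-\mathbb P)R^++\mathbb PR^+_{tt}$,
$$A^+=(I-\mathbb P)R^++G_+\mathbb PR^+_{tt}.$$

For $|\alpha|\le5$, the field $Z^\alpha(I-\mathbb P)R^+$ and its time derivative lie in $L^2(\mathbb R^4)$. Its traces on the planes $\{\tau=s\}$ are therefore uniformly bounded in $L^2$. To the second summand we apply $Z^\alpha$ with $|\alpha|\le4$, and then (3.2) with $s_0=-\infty$. For every bounded cube $U$, we obtain
$$A^+\in L^\infty(0,L;H^5(U)),\qquad A^+_t\in L^2(0,L;H^4(U)).$$

Finally, $\nabla=Z-e_3\partial_t$ and (3.4) show that $f^+\in H^1(I_k;H^2)$. Differentiating (3.3) in $\tau$ gives $A^+_{tt}\in L^2(I_k;H^2(D))$. As the primitive of $\mathcal Gj$ is $-A$, all three parts of $\|\mathcal Gj\|_{\mathcal X}$ are controlled. $\square$

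### 3.1. Control of the moments

**Definition 3.3.** A *pulse on $(a,b)$* is a field $w=-A_t|_D$, where $A\in H^1(B\times\mathbb R)^3$ satisfies $\Box A=0$ and $\operatorname{div}A=0$, and vanishes for $\tau\notin(a,b)$.

Pulses form a linear space, and pulses on adjacent intervals can be concatenated. We call a vector *horizontal* if it is orthogonal to $e_3$, and write $\nabla^\perp=(\partial_2,-\partial_1,0)$. By (3.1), the following fields are pulses on $(a,b)$, where $\kappa\in C_c^\infty(a,b)$ is arbitrary:

- (P1) $w=h(\tau)$, where $h$ is a horizontal step function with mean zero;
- (P2) $w=(x_1\kappa''(\tau),0,\kappa'(\tau))$;
- (P3) $w=\sum_{k=0}^N\kappa^{(k+1)}(\tau)\nabla^\perp p_k(x)$, where the $p_k$ are polynomials that vanish for $k\notin\{0,\dots,N\}$ and satisfy $\Delta p_k=2\partial_3p_{k-1}$ for all $k\in\mathbb Z$.

The sums in (P3) are finite analogues of the series used in flatness-based control [13].

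Every polynomial $\varphi$ occurs as a member $p_m$ of such a chain. Going downward, take $p_{k-1}=\frac12\int_0^{x_3}\Delta p_k$, which lowers the total degree. Going upward, take $p_{k+1}=2S\partial_3p_k$, where
$$S=\sum_{i\ge0}(-1)^i\,\partial_1^{-2i-2}(\partial_2^2+\partial_3^2)^i,\qquad \partial_1^{-1}=\int_0^{x_1}.$$
The operator $S$ is a right inverse of $\Delta$ on polynomials, and this step lowers the degree in $x_3$. Both recursions terminate, and a shift of the index gives the chain.

**Lemma 3.4.** *Let $f\in H^5(D)^3$ with $|f|\le1/5$, let $a<b$, and let $\delta>0$. There is a piecewise smooth pulse $w$ on $(a,b)$, bounded away from zero for $a<\tau<b$, with $\|\mathcal M(F(w)-f)\|_Y<\delta$.*

*Proof.* *Step 1.* Let $\mathcal S$ be the set of fields $F(\pm e_3+\nabla^\perp\varphi)$ with $\varphi$ a polynomial. We show that $f$ lies in the closed convex hull of $\mathcal S$ in $H^5(D)^3$.

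Extend $f$ to $H^5(\mathbb R^3)^3$ with $|f|\le1/4$. Choose a measurable horizontal unit field $\nu\perp f$. Then $f$ is the mean of the four unit fields
$$f+\tfrac s2e_3\pm\big(1-|f+\tfrac s2e_3|^2\big)^{1/2}\nu,\qquad s=\pm1 .$$
Their third components have modulus at least $1/4$. Each therefore has the form $F(se_3+g)$ with $g$ bounded and horizontal.

Such a $g$ is an a.e. limit of fields $\nabla^\perp\varphi_n$ with $\varphi_n\in C_c^\infty(\mathbb R^3)$. To see this, approximate $g$ by a field that is constant on cubes, take a linear function on each cube, and cut it off close to the faces (cf. [1]).

For a mollifier $\varrho$, dominated convergence gives
$$\varrho*F(se_3+\nabla^\perp\varphi_n)\to\varrho*F(se_3+g)\quad\text{in }C^5(\overline D).$$
The left-hand side is a $C^5(\overline D)$-limit of convex combinations of translates of $F(se_3+\nabla^\perp\varphi_n)$. Each translate of $\varphi_n$ is a $C^6(\overline D)$-limit of polynomials. Thus $\varrho*f$ lies in the closed convex hull of $\mathcal S$, and so does $f$.

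Switching rapidly between the members of a convex combination, we obtain a step function $(a,b)\to\mathcal S$ whose moments are within $\delta/2$ of those of $f$. It remains to approximate a single field $F(se_3+\nabla^\perp\varphi)$, on a given interval, by fields $F(w)$ in the norm of $L^1(H^5)$.

*Step 2.* Divide the interval into pieces of length at most $\eta$. In a piece $(a',b')$, fix a compact subinterval $I$ of relative length $1-\eta$. Take a pulse (P2) on $(a',b')$ with $\kappa'=s$ on $I$. Add a pulse (P3) with $p_m=\varphi$ and $\kappa=(\tau-a')^{m+1}/(m+1)!$ on $I$. For $\tau\in I$, the sum equals
$$se_3+\nabla^\perp\varphi+O(\eta)\quad\text{in }C^5(\overline D),$$
with a constant depending only on $\varphi$.

On each component of $(a',b')\setminus I$, add the pulse (P1) that equals $\Lambda e_1$ on the first half and $-\Lambda e_1$ on the second half. For large $\Lambda$, the resulting field $w$ is bounded away from zero there, and $F(w)$ is as close to $\pm e_1$ in $C^5(\overline D)$ as we wish. The total error in $L^1(H^5)$ is $O(\eta)$. $\square$

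To correct the remaining error exactly, we use waves with prescribed values on a characteristic plane.

**Lemma 3.5.** *There is a linear map $g\mapsto\psi$ from $H_0^7(B)$ to solutions of $\Box\psi=0$ in $\mathbb R^4$ such that $\psi=g$ on $\{\tau=0\}$, $\psi=0$ in $B$ for $|\tau|\ge5$, and*
$$\sup_\tau\|\psi\|_{H^7(B)}+\|\psi_t\|_{L^2(\mathbb R;H^6(B))}+\sum_\pm\|\psi_{tt}\|_{L^2(\pm\tau>0;H^4(B))}\le c\|g\|_{H^7}.$$

*Proof.* By density, it suffices to consider $g\in C_c^\infty(B)$. Fix $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$, put $f=\Box(\kappa(\tau)g)$, and define
$$\psi=\kappa g-G_+(\chi_{\{\tau>0\}}f)-G_-(\chi_{\{\tau<0\}}f).$$
Then $\Box\psi=0$. The last two terms and all their $Z$-derivatives lie in $H^1_{\rm loc}(\mathbb R^4)$, and each vanishes on one side of $\{\tau=0\}$. So the trace of $\psi$ is $g$. The support property follows from (H).

In $\{\tau>0\}$, the function $\psi$ vanishes for $t<-1$. Apply (3.2) with $s_0=0$ to $Z^\alpha\psi$, $|\alpha|\le6$. This bounds the first two norms on that side, on every bounded set. By (3.3), $2\psi_{tt}=\int_{-\infty}^{x_3}|Z|^2\psi_t\,dx_3$, which bounds the third. The side $\tau<0$ is symmetric. $\square$

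**Lemma 3.6.** *Let $L=90$. For a suitable partition, there are a regular pulse $w^b$ on $(0,90)$ and a bounded linear map $W:Y\to\mathcal X^3$, whose values are pulses on $(0,90)$, such that $\mathcal MF'(w^b)W$ is an isomorphism of $Y$.*

*Proof.* *Step 1: the background.* We have $F'(v)=|v|^{-3}(|v|^2I-v\otimes v)$. For $v=e_3+h$ with $h$ horizontal, the matrices $v\otimes v$ span the space $\mathrm{Sym}$ of symmetric $3\times3$ matrices. Since $M\mapsto(\operatorname{tr}M)I-M$ is invertible, the matrices $F'(e_3+h)$ also span $\mathrm{Sym}$. They tend to zero as $|h|\to\infty$, so their affine hull is $\mathrm{Sym}$ as well. We can thus choose horizontal vectors $h_0,\dots,h_6$ such that
$$S_k=F'(e_3+h_k)-F'(e_3+h_{k-1}),\qquad k=1,\dots,6,$$
form a basis of $\mathrm{Sym}$.

Take a pulse (P2) on $(0,45)$ with $\kappa'=1$ on $[5,40]$. Add the pulse (P1) that equals

- $\Lambda e_1$ on $(0,5)$,
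- $h_k$ on $(5k+5,5k+10)$ for $k=0,\dots,6$,
- $-\Lambda e_1-\sum_kh_k$ on $(40,45)$.

For large $\Lambda$, the sum $w^1$ is regular. It equals $e_3+h_k$ on $(5k+5,5k+10)$.

*Step 2: the perturbations.* Define
$$\mathcal D_1=(Z_1^2+Z_2^2-Z_3^2,\ 0,\ 2Z_1Z_3),\qquad \mathcal D_2=(0,\ Z_1^2+Z_2^2-Z_3^2,\ 2Z_2Z_3).$$
Since $2\partial_3Z_3-Z_3^2=\partial_3^2-\partial_t^2$, we have $\operatorname{div}\mathcal D_i\psi=-\partial_i\Box\psi$.

Given $g_{ki}\in H_0^7(B)$ for $1\le k\le6$ and $i=1,2$, let $\psi_{ki}$ be the waves of Lemma 3.5, shifted so that the data are taken at $\tau=5k+5$. Put
$$A_k=\mathcal D_1\psi_{k1}+\mathcal D_2\psi_{k2},\qquad v=-\partial_t\sum_kA_k .$$
By Lemma 3.5, $v$ is a pulse on $(0,45)$ and depends boundedly on the $g_{ki}$ in the norm of $\mathcal X$. On the support of $A_k$, the matrix $F'(w^1)$ is constant apart from the jump $S_k$. Integration in $\tau$ yields

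$$\int F'(w^1)v\,d\tau=\sum_{k=1}^6S_k(\mathcal D_1g_{k1}+\mathcal D_2g_{k2})\quad\text{in }D.\tag{3.5}$$

The right-hand side is a homogeneous second-order operator with constant coefficients. Its symbol is surjective at every frequency $\xi\ne0$. Indeed, $\mathrm{Sym}\cdot a=\mathbb R^3$ for every $a\neq0$, and the symbols of $\mathcal D_1$ and $\mathcal D_2$ vanish simultaneously only if
$$\xi_1^2+\xi_2^2=\xi_3^2,\qquad\xi_1\xi_3=\xi_2\xi_3=0,$$
that is, only if $\xi=0$. The Moore–Penrose right inverse of the symbol is therefore continuous away from zero, real, even, and homogeneous of degree $-2$.

Given $z\in H^5(D)^3$, extend it linearly to a $2\pi$-periodic $H^5$ field of mean zero. Apply this right inverse to its Fourier series, and multiply by a function in $C_c^\infty(B)$ equal to one near $\overline D$. This produces $g_{ki}\in H_0^7(B)$ for which (3.5) equals $z$. Writing $v=W_1z$, we obtain
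$$\mathcal MF'(w^1)W_1z=(z,Kz)$$
with a bounded operator $K$ on $H^5(D)^3$.

*Step 3.* Let $w^b$ consist of $w^1$ and its translate to $(45,90)$. Let $W(z,z')$ consist of $W_1z$ and the translate of $W_1z'$. Then
$$\mathcal MF'(w^b)W(z,z')=\big(z+z',\ K(z+z')+45z'\big),$$
which is an isomorphism. $\square$

From now on, we fix $\ell=2000$ and $L=90+2\ell$, and extend the values of $W$ by zero.

**Corollary 3.7.** *Let $m=(m_0,m_1)\in Y$ satisfy $|m_0|\le6$ and $|m_1|\le6L$ pointwise. For a suitable partition of $(0,L)$, there is a regular pulse $w$ on $(0,L)$ such that $\mathcal MF(w)=m$ and $\mathcal MF'(w)W$ is an isomorphism of $Y$.*

*Proof.* By Lemmas 3.1 and 3.6, the map $z\mapsto\mathcal MF(w^b+Wz)$, with moments over $(0,90)$, is a diffeomorphism from a neighborhood of zero onto a ball of some radius $\delta>0$ around $\mathcal MF(w^b)$.

Put $(r_0,r_1)=m-\mathcal MF(w^b)$. Then $|r_0|\le96$ and $|r_1|\le96L$. Let $s_1$ and $s_2=s_1+\ell$ be the midpoints of $(90,90+\ell)$ and $(90+\ell,L)$. The field that equals
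$$f_1=\ell^{-2}(s_2r_0-r_1),\qquad f_2=\ell^{-2}(r_1-s_1r_0)$$
on these two intervals has the moments $(r_0,r_1)$. Moreover, $|f_i|\le192L/\ell^2<1/5$.

Lemma 3.4 gives a regular pulse $w'$ on $(90,L)$ with $\|\mathcal MF(w')-(r_0,r_1)\|_Y<\delta$. Choose $z$ in the above neighborhood with $\mathcal MF(w^b+Wz)=m-\mathcal MF(w')$, and concatenate $w^b+Wz$ with $w'$. $\square$

## 4. Exact controllability

The fields of section 3 are defined in $B$, and the current in Lemma 3.2 extends beyond $D$. We first show that their restrictions to $D$ are produced by admissible currents in $\Omega\setminus D$. In this section, function spaces refer to the coordinates $(x,t)$, apart from $\mathcal X$. We fix $\zeta\in C_c^\infty(B\cap\Omega)$ with $\zeta=1$ near $\overline D$.

**Lemma 4.1.** *Let $A\in H^1(B\times\mathbb R)^3$ and $R\in H^2(\mathbb R^4)^3$ vanish for $t\notin(-1,L+1)$, and let $\mathcal LA=R_{tt}$ in $B\times\mathbb R$. There is a field $\widehat A$, compactly supported in $\Omega\times(-2,L+2)$, such that $\widehat A,\widehat A_t,\operatorname{curl}\widehat A\in L^2$ and $\widehat A=A$ in $D\times\mathbb R$. It can be chosen so that*
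$$\widehat u=\chi_DR_{tt}-\mathcal L\widehat A$$
*belongs to $L^2$, is divergence-free, and vanishes in $D\times\mathbb R$.*

*Proof.* The equation gives $\partial_t^2\operatorname{div}(A-R)=0$, and so $\operatorname{div}(A-R)=0$. Put $\Phi=\mathcal K(A-R)$. Since $A_{tt}=R_{tt}-\operatorname{curl}\operatorname{curl}A\in L^2(\mathbb R;H^{-1}(B))$, Lemma 2.3(i) yields $\Phi\in H^2(B\times\mathbb R)^3$. Furthermore,
$$\operatorname{curl}\Box\Phi=\mathcal L(A-R)=-\operatorname{curl}\operatorname{curl}R\in L^2 .$$
It follows that

$$\mathcal L\operatorname{curl}(\zeta\Phi)=\operatorname{curl}\big(\zeta\Box\Phi-2(\nabla\zeta\cdot\nabla)\Phi-\Phi\Delta\zeta\big)\in L^2.\tag{4.1}$$

On $O=(\mathbb R^3\setminus\overline D)\times\mathbb R$, we next construct a function $\phi$ and a field $M$, both in $H^3(O)$ and with zero trace, such that

$$V:=\zeta R-\nabla\phi-\operatorname{curl}M\in H_0^2(O)^3.\tag{4.2}$$

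By Lemma 2.3(iv), there are $\phi_1,M_1\in H^3(O)$ with zero trace and
$$\partial_n\phi_1=n\cdot R,\qquad\partial_nM_1=-n\times R .$$
On $\partial O$, we have $\nabla\phi_1+\operatorname{curl}M_1=n\,\partial_n\phi_1+n\times\partial_nM_1=R$. Hence $V_1=\zeta R-\nabla\phi_1-\operatorname{curl}M_1\in H^2(O)^3$ has zero trace.

Now choose $\phi_2,M_2\in H^3(O)$ with zero trace, zero normal derivative, and
$$\partial_n^2\phi_2=n\cdot\partial_nV_1,\qquad\partial_n^2M_2=-n\times\partial_nV_1 .$$
By the same identity, $\nabla\phi_2+\operatorname{curl}M_2$ has zero trace and normal derivative $\partial_nV_1$. So $\phi=\phi_1+\phi_2$ and $M=M_1+M_2$ satisfy (4.2). This remains true if we multiply them by $\zeta$ and by a function in $C_c^\infty(-2,L+2)$ equal to one on $[-1,L+1]$.

Extend $\phi$, $M$, and $V$ by zero to $D\times\mathbb R$, and set
$$\widehat A=\chi_DR+\operatorname{curl}(\zeta\Phi+M)=\zeta R+\operatorname{curl}(\zeta\Phi)-\nabla\phi-V .$$
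The second expression gives the asserted regularity. It also gives $\mathcal L\widehat A\in L^2$, by (4.1), (4.2), and $\mathcal L\nabla\phi=\nabla\phi_{tt}$. The first expression shows that $\widehat A=A$ in $D\times\mathbb R$, so that $\widehat u=0$ there. It also shows that
$$\widehat u=-\operatorname{curl}\big((\zeta\Phi+M)_{tt}+\operatorname{curl}\widehat A\big),$$
which is divergence-free. $\square$

We now connect two critical states without imposing Bean's law.

**Lemma 4.2.** *Let $(0,H_0)$ and $(0,H_1)$ be compatible critical states whose currents $J_i=\operatorname{curl}H_i$ satisfy $J_i|_D\in H^5(D)^3$. There is a solution $(E^r,H^r,J^r,u^r)$ of (1.1a) on the time interval $(-2,L+2)$ that leads from $(0,H_0)$ to $(0,H_1)$ and has the following properties:*

*(i) $u^r\in L^2$ is divergence-free and vanishes in $D$, and $J^r$ vanishes outside $D$;*

*(ii) in $D$, $(E^r,J^r)=(0,J_0)$ for $\tau<0$ and $(E^r,J^r)=(0,J_1)$ for $\tau>L$;*

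*(iii) $E^r,J^r\in\mathcal X^3$, and $m=\mathcal MJ^r$ satisfies the bounds of Corollary 3.7.*

*Proof.* By (2.3) and compatibility, we can write $H_i=H^*+\operatorname{curl}a_i$, where $\operatorname{curl}H^*=0$ and $a_i\in H_0(\operatorname{curl})\cap\operatorname{curl}H(\operatorname{curl})$. Then $-\Delta a_i=J_i$. By Lemma 2.3(ii) and (iii), $a_i|_D\in H^7(D)^3$, and $a_i=\operatorname{curl}b_i$ in $D$ for some $b_i\in H^8(\mathbb R^3)^3$ supported in $B$.

Choose a smooth function $\theta_0(t)$ with values in $[0,1]$, equal to one for $t\le1$ and to zero for $t\ge2$. Put $\theta_1(t)=\theta_0(L-t)$ and
$$\Phi^r=-G_+(\theta_0''b_0)-G_-(\theta_1''b_1),\qquad A^r=\theta_0a_0+\theta_1a_1+\operatorname{curl}(\zeta\Phi^r).$$
By (H), $\Phi^r$ vanishes in $B$ for $\tau\notin(0,L)$. Define
$$E^r=-A^r_t,\qquad H^r=H^*+\operatorname{curl}A^r,\qquad J^r=\theta_0J_0+\theta_1J_1 .$$
Then (1.1a) holds with
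$$u^r=J^r-\mathcal LA^r=-\theta_0''a_0-\theta_1''a_1-\operatorname{curl}\Box(\zeta\Phi^r).$$
This proves (i) and (ii).

The fields $E^r$ and $J^r$ are smooth in $t$ with values in $H^5(D)^3$, and hence belong to $\mathcal X^3$. Finally, $|J^r|\le1$, and $J^r=0$ for $3<\tau<L-3$. This gives (iii). $\square$

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let Assumption 2.1 hold, let $\partial D$ be of class $C^\infty$, and let*
$$T\ge C_0\sqrt{\epsilon\mu}\,\operatorname{diam}D .$$
*Let $(0,H_0)$ and $(0,H_1)$ be compatible critical states with $\operatorname{curl}H_i|_D\in H^5(D)^3$. Then there is $u\in L^2((0,T),H(\operatorname{div}{=}0))$, with $u=0$ in $D\times(0,T)$, such that the solution of (1.1) starting from $(0,H_0)$ satisfies*
$$(E,H)(T)=(0,H_1).$$

*Proof.* We use the normalization of section 3 and work on the time interval $(-2,L+2)$. Since the target is stationary, the control can afterwards be extended by zero. Thus $C_0=L+4$ is admissible; we have not tried to optimize it.

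Take the fields of Lemma 4.2. Let $w$ and the partition be given by Corollary 3.7 for $m=\mathcal MJ^r$. Then $j_0:=F(w)-J^r$ belongs to $\mathcal X_0$. Consider the map
$$\mathcal F(\eta,j,z)=J^r+j-F\big(w+Wz+\eta(E^r+\mathcal Gj)\big)$$
from a neighborhood of $(0,j_0,0)$ in $\mathbb R\times\mathcal X_0\times Y$ to $\mathcal X^3$. By Lemmas 3.1 and 3.2 it is analytic, and $\mathcal F(0,j_0,0)=0$. Its derivative with respect to $(j,z)$ at this point is
$$(\delta j,\delta z)\mapsto\delta j-F'(w)W\delta z .$$
This is an isomorphism from $\mathcal X_0\times Y$ onto $\mathcal X^3$. Indeed, for a given right-hand side, applying $\mathcal M$ determines $\delta z$ uniquely by Corollary 3.7, and the remainder lies in $\mathcal X_0$.

By the implicit function theorem, there are $\eta>0$, $j\in\mathcal X_0$, and $z\in Y$ with $\mathcal F(\eta,j,z)=0$, where the argument of $F$ is regular. Since $F$ is positively homogeneous of degree zero,

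$$J^r+j=F\big(E^r+\mathcal Gj+\eta^{-1}(w+Wz)\big).\tag{4.3}$$

Let $R$ be the field assigned to $j$ in Lemma 3.2. Let $A$ be the sum of the potential from that lemma and the potential of the pulse $\eta^{-1}(w+Wz)$. Then $\mathcal LA=R_{tt}$ in $B\times\mathbb R$, and Lemma 4.1 applies. Set
$$E=E^r-\widehat A_t,\qquad H=H^r+\operatorname{curl}\widehat A,\qquad J=J^r+\chi_DR_{tt},\qquad u=u^r+\widehat u .$$

The pair $(-\widehat A_t,\operatorname{curl}\widehat A)$ is a compactly supported $L^2$ solution of the linear Maxwell equations with the $L^2$ source $\widehat u-\chi_DR_{tt}$. By mollification, it has the form (2.1). Hence $(E,H,J,u)$ solves (1.1a) and leads from $(0,H_0)$ to $(0,H_1)$. The control is divergence-free and vanishes in $D$.

It remains to verify (1.1b). Outside $D$, we have $J=0$. In $D$, for $\tau\notin[0,L]$, we have $E=0$ and $J\in\{J_0,J_1\}$, so that $|J|\le1$. In $D$, for $0<\tau<L$, equation (4.3) states that $E\ne0$ and $J=E/|E|$. Thus we have constructed the unique solution of (1.1) associated with $u$. $\square$

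*Remark 4.4.* Let $J_*\in H^5(D)^3$ be divergence-free and tangent to $\partial D$, with $|J_*|\le j_c$. Extend it by zero and project its Biot–Savart field onto $\operatorname{curl}H_0(\operatorname{curl})$. This gives a critical state with current $J_*$ that is compatible with the zero state. Under the assumptions of Theorem 4.3, every such current pattern can therefore be written exactly into an unmagnetized superconductor, and can be erased exactly.

## 5. Approximate controllability

We return to the general geometry of Assumption 2.1. Let $\omega\subset\Omega$ be open and nonempty, and let
$$\mathcal U=\{\operatorname{curl}v: v\in C_c^\infty(\omega\times(0,T))^3\}.$$
These controls are feasible for the optimization problem in [21]. We write $\mathcal R_T(y_0)$ for the set of final states of (1.1) with initial state $y_0$ and $u\in\mathcal U$.

Let $d(x)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $\omega$, and put $T_\omega=\sqrt{\epsilon\mu}\,\sup_\Omega d$. Throughout this section, $T>2T_\omega$. Up to a null set, $\Omega\times(0,T)$ is the disjoint union of
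$$Q_0=\{t<d(x)\},\qquad Q=\{d(x)<t<T-d(x)\},\qquad Q_1=\{t>T-d(x)\}.$$

Since $|\nabla d|\le1$, the weighted energy inequality gives finite speed of propagation for (2.1):

$$
\begin{aligned}
f=0\text{ on }Q_0&\ \Longrightarrow\ \|y(t)\|_{L^2(d>t)}\le\|y(0)\|_X,\\
f=0\text{ on }Q_1&\ \Longrightarrow\ \|y(t)\|_{L^2(d>T-t)}\le\|y(T)\|_X .
\end{aligned}\tag{5.1}
$$

The following consequence of Holmgren's theorem is a form of the timelike tube theorem; cf. [5].

**Lemma 5.1.** *Let $\Box b=0$ in an open set $G\subset\mathbb R^4$. Let $\gamma_s:[t_-,t_+]\to\mathbb R^3$, $0\le s\le1$, be smooth curves that depend continuously on $s$ in the uniform norm, satisfy $|\gamma_s'|<1$, and have graphs in $G$. If $b$ vanishes near the graph of $\gamma_0$ and near the endpoints of all graphs, then it vanishes near all graphs.*

*Proof.* Choose $r>0$ so small that the closed tubes $\{|x-\gamma_s(t)|\le r,\ t_-\le t\le t_+\}$ lie in $G$, and that $\operatorname{supp}b$ misses the first tube and all end faces. Suppose that some tube meets $\operatorname{supp}b$, and take the smallest such $s$. The interior of this tube misses $\operatorname{supp}b$, so the contact occurs on its lateral boundary. This boundary is noncharacteristic because $|\gamma_s'|<1$, which contradicts Holmgren's theorem. $\square$

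For $u\in\mathcal U$, let $y^u=(E^u,H^u)$ be given by (2.1) with $y(0)=0$ and $f=u$. Let $L^0(Q)$ be the space of measurable vector fields on $Q$, with convergence in measure. The next proof uses the classical duality argument for Runge approximation.

**Lemma 5.2.** *The pairs $(E^u|_Q,y^u(T))$, $u\in\mathcal U$, are dense in $L^0(Q)\times(\ker\mathcal A)^\perp$.*

*Proof.* The closure $\mathcal Y$ of these pairs is a linear subspace. For $f\in L^2(\Omega\times(0,T))^3$ and $\varphi\in X$, put
$$(e,h)(t)=\mathbb T_{t-T}\varphi+\int_t^T\mathbb T_{t-s}(f(s),0)\,ds,\qquad b=\operatorname{curl}e .$$
Then $\mathcal Le=-f_t$, $\Box b=-\operatorname{curl}f_t$, and

$$\iint E^u\cdot f+(y^u(T),\varphi)_X=\iint u\cdot e.\tag{5.2}$$

If (5.2) vanishes for all $u\in\mathcal U$, then $b=0$ in $\omega\times(0,T)$.

*Step 1: geometry.* Fix $(x_0,t_0)\in Q$. Choose a smooth path $\Gamma:[0,l]\to\Omega$ from a point of $\omega$ to $x_0$, with $|\Gamma'|\le1$ and $l<\min(t_0,T-t_0)$. Choose $\kappa\in C_c^\infty(0,T)$ with $0\le\kappa\le l$, $|\kappa'|<1$, and $\kappa=l$ near $t_0$.

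Fix a smooth function $\beta\ge0$ that is positive exactly on $(-1,1)$ and satisfies $|\beta'|<1$. For small $r$, put $\beta_r(t)=r\beta((t-t_0)/r)$ and
$$K=\{|t-t_0|\le r,\ |x-x_0|\le\beta_r(t)\}\subset Q .$$
On a compact subinterval of $(0,T)$ containing $\operatorname{supp}\kappa$, consider the curves
$$\Gamma(s\kappa),\qquad\Gamma(\kappa)+s\beta_re_1,\qquad\Gamma(\kappa)+\beta_r\nu\qquad(0\le s\le1,\ |\nu|=1).$$
Their speeds are less than one, and they have common endpoints in $\omega\times(0,T)$. Each can be deformed within this family to the constant curve $\Gamma(0)$. The union $\Sigma$ of their graphs is a compact null set containing $\partial K$.

*Step 2: we show that $(a\chi_K,0)\in\mathcal Y$ for every $a\in\mathbb R^3$.* Let $G\subset\Omega\times(0,T)$ be an open neighborhood of $\Sigma$. Suppose that $f$ vanishes outside $Q\setminus G$ and that (5.2) vanishes on $\mathcal U$. By Lemma 5.1, $b=0$ in a neighborhood $N\subset G$ of $\partial K$.

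Take $\vartheta\in C_c^\infty(\Omega\times(0,T))$ that equals $\chi_K$ outside a compact subset of $N$. Put $\Theta=\frac12t\,\vartheta\,(a\times x)$. Then $\Box\Theta$ is supported in $N$, and $\operatorname{curl}\Theta_t=a\chi_K$ outside $N$. Since $f=0$ in $N$,
$$\iint_Kf\cdot a=\langle f,\operatorname{curl}\Theta_t\rangle=\langle\mathcal Le,\operatorname{curl}\Theta\rangle=\langle b,\Box\Theta\rangle=0 .$$
By the Hahn–Banach theorem, $(a\chi_K,0)$ is a limit of pairs $(E^u,y^u(T))$ in $L^2(Q\setminus G)^3\times X$. As $G$ can have arbitrarily small measure, the claim follows.

The sets $K$ are translates and dilates of one fixed set, and they form a Vitali cover of $Q$. Finite sums of the fields $a\chi_K$ are therefore dense in $L^0(Q)$. Hence $L^0(Q)\times\{0\}\subset\mathcal Y$.

*Step 3.* It remains to show that the states $y^u(T)$ are dense in $(\ker\mathcal A)^\perp$. Let $\varphi$ be orthogonal to all of them, and take $f=0$. By Step 1 and Lemma 5.1, $b=0$ in $Q$. Thus $h_t=0$ and $e_{tt}=0$ in $\Omega\times(T_\omega,T-T_\omega)$. On this time interval, $(e,h)$ is affine and has constant norm, so it is constant. This implies $\varphi\in\ker\mathcal A$. $\square$

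Bean's law depends only on the direction of $E$, and $J$ is bounded. Convergence in measure is therefore enough to prescribe the current in $Q$.

**Lemma 5.3.** *Let $(y^\pm,J^\pm)$ be solutions of (1.1) with $u=0$, and let $y^+(0)=y_0$. Suppose that $p\in L^2(\Omega)^3$ is such that*
$$q:=p-\int_0^{d}J^+dt-\int_{T-d}^TJ^-dt\qquad\text{satisfies}\qquad|q|\le(T-2d)j_c .$$
*Put $\eta=\|\Pi(y^-(T)-y_0+(p,0))\|_X$. Then*
$$\operatorname{dist}\big(y^-(T),\mathcal R_T(y_0)\big)\le\eta+2\big(T|D|^{1/2}\eta\big)^{1/2}.$$

*Proof.* Choose a measurable field $\nu(x)\perp q(x)$ with $|q/(T-2d)\pm\nu|=j_c$. Define $\widetilde J=J^+$ on $Q_0$, $\widetilde J=J^-$ on $Q_1$, and
$$\widetilde J=\frac q{T-2d}+\operatorname{sign}(t-T/2)\,\nu\quad\text{on }Q .$$
Then $|\widetilde J|=j_c$ on $Q$, and $\int_0^T\widetilde J\,dt=p$. Let $\widehat y$ be given by (2.1) with initial state $y_0$ and $f=-\widetilde J$. Since $\Pi\mathbb T_t=\Pi$, we have $\|\Pi(y^-(T)-\widehat y(T))\|_X=\eta$.

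By Lemma 5.2, there are $u_n\in\mathcal U$ such that $\widetilde y_n=\widehat y+y^{u_n}$ satisfies
$$\widetilde E_n\to\widetilde J\ \text{ in measure on }Q,\qquad\|\widetilde y_n(T)-y^-(T)\|_X\to\eta .$$
Let $(y_n,J_n)$ solve (1.1) with initial state $y_0$ and control $u_n$. The difference $y_n-\widetilde y_n$ has the bounded source $\widetilde J-J_n$, so it is bounded in $C([0,T],X)$. By (2.2),
$$\|y_n(T)-\widetilde y_n(T)\|_X^2=-2\iint(J_n-\widetilde J)\cdot(E_n-\widetilde E_n).$$
We estimate the right-hand side on the three regions.

On $Q_0$, (5.1) gives $\widetilde E_n=E^+$. The contribution is nonpositive by monotonicity.

On $Q$, put $J_n'=j_cF(\widetilde E_n)$, with $F(0)=0$. The pair $(\widetilde E_n,J_n')$ satisfies (1.1b), and $J_n'\to\widetilde J$ in $L^2(Q)$. By monotonicity, the contribution is at most $2\|J_n'-\widetilde J\|_{L^2(Q)}\|E_n-\widetilde E_n\|_{L^2(Q)}$, which tends to zero.

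On $Q_1$, monotonicity and (5.1) bound the contribution by
$$4\iint_{Q_1}j_c|\widetilde E_n-E^-|\le4T|D|^{1/2}\|\widetilde y_n(T)-y^-(T)\|_X .$$
Letting $n\to\infty$ proves the assertion. $\square$

**Lemma 5.4.** *The final states of the solutions of (1.1) with $u=0$ and arbitrary initial state are dense in $X$.*

*Proof.* Let $y_1\in X$ and $\gamma>0$. As in [21], replace (1.1b) by
$$J^\gamma=j_cE^\gamma(\gamma^{-2}+|E^\gamma|^2)^{-1/2}.$$
This law is globally Lipschitz and $\mathbb T_t$ is a group. Hence the regularized system can be solved backward from $y^\gamma(T)=y_1$. Let $(y,J)$ solve (1.1) with $u=0$ and $y(0)=y^\gamma(0)$. Pointwise,
$$(J-J^\gamma)\cdot E\ge0,\qquad(J^\gamma-J)\cdot E^\gamma\ge-j_c/\gamma .$$
Thus (2.2) gives $\|y(T)-y_1\|_X^2\le2T|D|/\gamma$. $\square$

For $y_0=(E_0,H_0)\in X$ and $s\ge0$, let $\mathcal C_s(y_0)$ be the set of all $(E,H)\in X$ such that
$$H-H_0\in\operatorname{curl}H_0(\operatorname{curl}),\qquad\epsilon(E-E_0)+p\in\operatorname{curl}H(\operatorname{curl})$$
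for some measurable $p$ with $|p|\le s\,j_c$. These are the states permitted by Faraday's law and by the transport of charge during a time $s$ with currents of at most critical size.

**Theorem 5.5.** *Let Assumption 2.1 hold, and let $\omega\subset\Omega$ be open and nonempty.*

*(i) If $T>2T_\omega$ and $y_0,y_1$ are compatible critical states, then $y_1\in\overline{\mathcal R_T(y_0)}$.*

*(ii) If $T>4T_\omega$ and $y_0\in X$, then*
$$\mathcal C_{T-4T_\omega}(y_0)\subset\overline{\mathcal R_T(y_0)}\subset\mathcal C_T(y_0).$$
*In particular, if $\omega=\Omega$, then $\overline{\mathcal R_T(y_0)}=\mathcal C_T(y_0)$ for every $T>0$.*

*Proof.* (i) Apply Lemma 5.3 to the stationary solutions $y^+=y_0$ and $y^-=y_1$, with currents $J_0$ and $J_1$, and to $p=\frac T2(J_0+J_1)$. Then $q=(\frac T2-d)(J_0+J_1)$ satisfies the required bound. Since $p\in\operatorname{curl}H(\operatorname{curl})$, compatibility and (2.3) give $\eta=0$.

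(ii) By (2.3), a state $y$ lies in $\mathcal C_s(y_0)$ if and only if $\Pi(y-y_0+(p,0))=0$ for some $p$ with $|p|\le sj_c$. This set is closed, being a translate of the sum of a closed subspace and a weakly compact convex set. Applying $\Pi$ to (2.1) and taking $p=\int_0^TJ\,dt$ gives the second inclusion.

Now let $y_1\in\mathcal C_{T-4T_\omega}(y_0)$, with associated field $p$, and let $\delta>0$. By Lemma 5.4, there is an uncontrolled solution with $\|y^-(T)-y_1\|_X\le\delta$. Let $y^+$ be the uncontrolled solution starting from $y_0$. In Lemma 5.3, we then have $\eta\le\delta$ and
$$|q|\le(T-4T_\omega+2d)j_c\le(T-2d)j_c .$$
Hence $\operatorname{dist}(y_1,\mathcal R_T(y_0))\le2\delta+c\sqrt\delta$, and $\delta$ is arbitrary. $\square$

*Remark 5.6.* In (i), the distance to $y_1$ does not increase after the control is switched off. The approximation therefore persists for all later times.

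The factor $2$ in (i) cannot be lowered in general. Consider the set of points whose travel time to $\omega\cup D$ exceeds $T/2$. By finite speed of propagation, $y(T/2)$ equals $y_0$ on this set, and its $L^2$ distance to $y_1$ there is at most $\|y(T)-y_1\|_X$. Thus $y_1\in\overline{\mathcal R_T(y_0)}$ forces $y_0=y_1$ on this set. If $D$ is a small ball concentric with a ball $\Omega$, and $\omega$ is a thin shell adjacent to $D$, the set is nonempty for every $T<2T_\omega$. The zero state and the field of a small current proportional to $\chi_D\,e_3\times x$ differ on it.

We do not know whether Theorem 4.3 remains true for critical states with merely bounded currents, or for controls supported at a positive distance from $D$.
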